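\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\parskip\medskipamount

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Sc}{\mathcal{S}_{\mathrm c}}
\newcommand{\Sd}{\mathcal{S}_{\mathrm d}}
\newcommand{\Sh}{\widehat{\mathcal{S}}_{\mathrm d}}
\newcommand{\Vc}{V_{\mathrm c}}
\newcommand{\Vd}{V_{\mathrm d}}
\newcommand{\Vh}{\widehat V_{\mathrm d}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfB}{\mathbf{B}}
\newcommand{\bfL}{\mathbf{L}}
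\newcommand{\bfM}{\mathbf{M}}
\newcommand{\bfU}{\mathbf{U}}
\newcommand{\bfk}{\mathbf{k}}

\begin{document}
\title{Variance transfer for DPP minibatches via least squares:
short proofs for discretization and wavelets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Determinantal point processes (DPPs) can yield minibatches with smaller variance
than independent sampling. Tran, Gupta, Bardenet and Ghosh showed how to turn a
continuous projection DPP into a DPP on an i.i.d.\ dataset, while preserving the
variance of linear statistics up to a factor $2$ and an explicit additive error.
We give a simpler proof of their theorem. The variance is a sum of least-squares
residuals, and discretization only changes the norm in which these are measured.
One elementary comparison lemma and one use of McDiarmid's inequality then suffice,
whether the data density is known or estimated. The conclusion is also stronger:
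the factor $2$ becomes $1$, and estimating the density costs only a multiplicative
factor. The original inequalities follow with their exact constants. We also give
short proofs of the same authors' variance bound for wavelet DPPs and of their mean
squared error bound for Haar coresets.
\end{abstract}

\tableofcontents

\section{Introduction}

A \emph{determinantal point process} (DPP; \cite{Mac75}) is a random set whose
correlation functions are minors of a kernel. Its points repel one another, and its
moments can be computed exactly \cite{HKPV06,KuTa12}. These features have been used
to improve on independent sampling in quadrature \cite{BH20}, stochastic gradient
descent \cite{BGL21} and coreset construction \cite{TBA19,BGST24,JK26}.

In each of these tasks, the error is governed by the variance of a
\emph{linear statistic}
\[
  \Lambda_{\Scal}(f)=\sum_{Y\in\Scal}f(Y).
\]
This variance is easiest to estimate when $\Scal$ lives on a continuous space,
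whereas a minibatch must be drawn from a finite dataset. One therefore needs a way
of carrying variance estimates from the first setting to the second.

\paragraph{Motivation and contributions.}
Such a transfer was obtained for orthogonal polynomial ensembles in \cite{BGL21}.
Jaquard and Keriven \cite{JK26} gave general conditions under which a given
discrete kernel reproduces the statistics of a continuous one. Tran, Gupta,
Bardenet and Ghosh \cite{TGBG26} instead construct a discrete DPP from an arbitrary
projection kernel, and prove explicit two-sided variance bounds for it
\cite[Theorems 3.2 and 3.3]{TGBG26}. This \emph{discretization theorem} is our main
subject. Later work \cite{TGG26,GTG26} builds discrete kernels from graph
Laplacians; we know of no proof of the discretization theorem besides the original.

That proof compares the $N\times N$ kernel of the discrete DPP, entry by entry,
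with a matrix that is only approximately a projection. It controls a sum over pairs
of data points by McDiarmid's inequality, and the approximation error by a vector
Bernstein inequality. An estimated density requires a matrix perturbation lemma and
a second pass through the argument.

We never compare kernels. The continuous DPP and its discretizations project onto
\emph{the same space $H$ of functions}, under different reference measures. For each
of them, the variance is the sum of the squared distances from $fe_k$ to $H$, where
$(e_k)$ is any orthonormal basis of $H$. Two inner products always share an
orthogonal basis, so two such sums can be compared \emph{term by term}. This one
observation handles both sampling and density estimation. The sum over pairs, the
Bernstein inequality and the perturbation lemma all disappear.

The ingredients have precedents. The distance formula is a standard consequence of
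Pythagoras' theorem; it is \cite[Lemma B.1]{TGBG26}, where it is used for wavelets
but not for discretization. Running a continuous construction on an empirical
measure is the idea behind the discrete polynomial ensembles of \cite{TBA19,JK26}.
Comparing empirical and true norms under a bound on the kernel diagonal is the
method of \cite{CDL13,CM17} for least squares, and preserving a residual by
preserving norms on a space that includes the response is familiar from sketching
\cite{Sar06}. Our contribution is to combine these ideas through the comparison
in Lemma~\ref{lm:compare}.

Section~\ref{sec:background} recalls the facts we use.
Section~\ref{sec:pipeline} states the discretization results, which are proved in
Appendix~\ref{app:pipeline}. Sections~\ref{sec:wavelet} and~\ref{sec:coreset} treat
the wavelet and coreset theorems of \cite{TGBG26}, with proofs in
Appendices~\ref{app:wavelet} and~\ref{app:coreset}; neither is needed for
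Section~\ref{sec:pipeline}. No result of \cite{TGBG26} is assumed.

\section{Background}\label{sec:background}

{\bf Projection DPPs.}
Let $\sigma$ be a measure on a Polish space $E$, and write $\|\cdot\|_\sigma$ for
the norm of $L^2(\sigma)$. Given orthonormal $e_1,\dots,e_m\in L^2(\sigma)$, put
$K_\sigma(x,y)=\sum_k e_k(x)\overline{e_k(y)}$. The projection DPP onto their span
is the set $\Scal$ of $m$ points with joint density
$\frac1{m!}\det[K_\sigma(x_i,x_j)]$ with respect to $\sigma^{\otimes m}$. Its first
two correlation functions are $K_\sigma(x,x)$ and
$K_\sigma(x,x)K_\sigma(y,y)-|K_\sigma(x,y)|^2$; see \cite{HKPV06}. Hence, for
bounded measurable $f:E\to\R$,
\begin{align}
 \var[\Lambda_\Scal(f)]
 &=\int f(x)^2K_\sigma(x,x)\dd\sigma(x)
   -\iint f(x)f(y)|K_\sigma(x,y)|^2\dd\sigma(x)\dd\sigma(y)\label{eq:var1}\\
 &=\frac12\iint|f(x)-f(y)|^2|K_\sigma(x,y)|^2\dd\sigma(x)\dd\sigma(y),\label{eq:var2}
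\end{align}
where the second line uses $\int|K_\sigma(x,y)|^2\dd\sigma(y)=K_\sigma(x,x)$.

{\bf Fixed-size discrete DPPs.}
Let $\bfL$ be a positive semidefinite matrix of rank at least $m$, indexed by a
finite set. The $m$-DPP of $\bfL$ selects each subset $T$ of size $m$ with
probability proportional to the principal minor $\det\bfL_T$ \cite{KuTa12}.

{\bf McDiarmid's inequality} \cite{McD89}{\bf.}
Let $F$ be a function of $N$ independent random variables that changes by at most
$c$ when any one of them is changed. For $\delta\in(0,1)$, with probability at
least $1-\delta$,
\begin{equation}\label{eq:mcd}
  F\le\E F+c\sqrt{N\log(1/\delta)/2}.
\end{equation}

\section{From the continuum to the discrete by a change of measure}
\label{sec:pipeline}

We work in the setting of \cite[Section 3]{TGBG26}. Let
$\psi_1,\dots,\psi_n:E\to\C$ be orthonormal in $L^2(\mu)$, with span $H$ and kernel
$K(x,y)=\sum_k\psi_k(x)\overline{\psi_k(y)}$, and let $\Sc$ be the projection DPP
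onto $H$. The dataset $\Xcal=\{X_1,\dots,X_N\}$ is an i.i.d.\ sample from a
non-atomic probability measure $\nu=\rho\mu$, where $\rho>0$ $\mu$-almost
everywhere. Assume that
\begin{equation}\label{eq:A1}
  K(x,x)/\rho(x)\le K_{\max}<\infty\quad\text{for $\nu$-almost every }x.\tag{A1}
\end{equation}
Integrating against $\nu$ gives $n\le K_{\max}$.

Let $m$ be the rank of the $N\times n$ matrix $[\psi_k(X_i)]$, and let $\hat\rho$
be a positive estimator of $\rho$. Given the data, $\Sd$ and $\Sh$ are the $m$-DPPs
on $\Xcal$ of the matrices
\[
 \bfL_{ij}=\frac{K(X_i,X_j)}{N\sqrt{\rho(X_i)\rho(X_j)}},\qquad
 \widehat\bfL_{ij}=\frac{K(X_i,X_j)}{N\sqrt{\hat\rho(X_i)\hat\rho(X_j)}}.
\]
For a bounded measurable $f:E\to\R$, write
\[
 \Vc=\var[\Lambda_{\Sc}(f)],\qquad
 \Vd=\var[\Lambda_{\Sd}(f)\mid\Xcal],\qquad
 \Vh=\var[\Lambda_{\Sh}(f)\mid\Xcal],
\]
and set $\tau(\delta)=\sqrt{2\log(2/\delta)/N}$.

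\begin{theorem}[Variance transfer -- known density]\label{thm:I}
Assume \eqref{eq:A1}, and fix $f$ and $\delta\in(0,1)$. With probability at least
$1-\delta$,
\[
  |\Vd-\Vc|\le15\,\|f\|_\infty^2\,nK_{\max}\,\tau(\delta).
\]
If $5K_{\max}\tau(\delta)<1$, the event can be chosen so that also $|\Sd|=n$.
\end{theorem}

In particular $\Vd\to\Vc$ in probability as $N\to\infty$, which the bounds of
\cite{TGBG26} do not give. The effect of estimating the density is described by a
deterministic statement, with no additive error.

\begin{theorem}[Variance transfer -- estimated density]\label{thm:II}
Whenever $\max_i|\rho(X_i)/\hat\rho(X_i)-1|\le\varepsilon<1$, we have, for every $f$,
\[
 |\Vh-\Vd|\le\varepsilon(\Vh+\Vd),\qquad\text{that is,}\qquad
 \frac{1-\varepsilon}{1+\varepsilon}\,\Vd\le\Vh\le\frac{1+\varepsilon}{1-\varepsilon}\,\Vd.
\]
\end{theorem}

These two results contain the discretization theorem in its original form.

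\begin{corollary}[{\cite[Theorems 3.2 and 3.3]{TGBG26}}]\label{cor:original}
Assume \eqref{eq:A1}, fix $f$ and $\delta,\delta'\in(0,1)$, and let
\[
 \mathscr E=4\sqrt{\frac{2\log(2/\delta')}{N}}
 +\frac4{9N^2}\log^2\Big(\frac{n^2+1}\delta\Big)
 +\frac4N\log\Big(\frac{n^2+1}\delta\Big).
\]
\begin{itemize}
\item[(i)] With probability at least $1-\delta-\delta'$,
\[
 \frac{N-1}{2N}\Vc-2\|f\|_\infty^2K_{\max}^2\mathscr E
 \le\Vd\le2\Vc+4\|f\|_\infty^2K_{\max}^2\mathscr E.
\]
\item[(ii)] Suppose also that, for some $\varepsilon,\beta\in[0,1)$,
\begin{equation}\label{eq:A2}
 \P\Big(\max_{i\le N}|\rho(X_i)/\hat\rho(X_i)-1|>\varepsilon\Big)\le\beta.\tag{A2}
\end{equation}
Then, with probability at least $1-\delta-\delta'-\beta$,
\begin{align*}
 \Vh&\le2(1+\varepsilon)^2\Vc+32\|f\|_\infty^2K_{\max}^2\mathscr E
      +8\|f\|_\infty^2\varepsilon^2n,\\
 \Vh&\ge\frac{N-1}{2N}(1-\varepsilon)^2\Vc-16\|f\|_\infty^2K_{\max}^2\mathscr E
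      -4\|f\|_\infty^2\varepsilon^2n.
\end{align*}
\end{itemize}
\end{corollary}

Our derivation uses only the first term of $\mathscr E$ and does not spend the
failure probability $\delta$.

\section{Wavelet DPPs: variance reduction from locality}\label{sec:wavelet}

\paragraph{The kernel.}
Let $\phi:\R\to\R$ be bounded and compactly supported, with orthonormal integer
translates. This covers all the scaling functions allowed in \cite{TGBG26}. Fix an
integer $j\ge0$, and for $\bfk\in\Z^d$ put
$\Phi_\bfk(x)=2^{dj/2}\prod_{i=1}^d\phi(2^jx_i-k_i)$. The \emph{wavelet DPP} $\Sc$
is the projection DPP, for Lebesgue measure, onto the span of those $\Phi_\bfk$
that are supported in $[0,1]^d$. Let $n\ge1$ be their number.

\paragraph{The variance bound.}
Let $\Omega=(0,1)^d$ and $s\in(0,1]$. We let $|f|_s$ stand for either the H\"older
seminorm $|f|_{C^{0,s}}=\sup_{x\ne y\in\Omega}|f(x)-f(y)|/|x-y|^s$ or the Sobolev
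seminorm
\[
 |f|_{H^s}^2=\iint_{\Omega^2}\frac{|f(x)-f(y)|^2}{|x-y|^{d+2s}}\dd x\dd y\quad(s<1),
 \qquad |f|_{H^1}^2=\int_\Omega|\nabla f|^2\dd x.
\]

\begin{theorem}[{\cite[Theorem 4.2]{TGBG26}}]\label{thm:wavelet}
There is a constant $C=C(\phi,d)$ such that, for all $s\in(0,1]$ and all bounded
$f$ in $C^{0,s}(\Omega)$ or $H^s(\Omega)$,
\[
  \var[\Lambda_{\Sc}(f)]\le C\,|f|_s^2\,n^{1-2s/d}.
\]
\end{theorem}

For the Sobolev classes, the original proof applies the fractional Poincar\'e and
Payne--Weinberger inequalities on each support and then sums over overlapping
supports. We need neither inequality: it is enough to insert the size and the range
of $K$ into \eqref{eq:var2}. Reading \eqref{eq:var2} as a Sobolev seminorm is the
approach taken by Levi, Marzo and Ortega-Cerd\`a \cite{LMO23} for other ensembles.
Kernel localization also underlies the results of \cite{GTG26} on manifolds and
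graphs.

\section{Application: Haar coresets}\label{sec:coreset}

Take $\phi=\mathbf 1_{[0,1)}$, so that $n=2^{dj}$. Let $\mu$ be Lebesgue measure on
$[0,1]^d$, and let the data have a density $\rho\in C^1([0,1]^d)$ with
$\rho\ge\rho_{\min}>0$. With $\Sd$ as in Section~\ref{sec:pipeline}, the sum
$L(f)=\sum_{x\in\Xcal}f(x)$ is estimated by
\[
  L_{\Sd}(f)=\sum_{x\in\Sd}\frac{f(x)}{\P(x\in\Sd\mid\Xcal)}.
\]

\begin{theorem}[Mean squared error of Haar coresets]\label{thm:coreset}
The estimator $L_{\Sd}(f)$ is unbiased given $\Xcal$. Let $\delta\in(0,1)$ and
$N\ge2n^2\log(2/\delta)$. With probability at least $1-\delta$, simultaneously for
all $s\in(0,1]$ and all $f$ with $\|f\|_\infty\le1$ and $|f|_{C^{0,s}}\le1$,
\[
 \E\Big[\Big|\frac{L_{\Sd}(f)-L(f)}N\Big|^2\,\Big|\,\Xcal\Big]
 \le C(d,\rho)\,n^{-1-2s/d}.
\]
\end{theorem}

Applied with $\delta'$ in place of $\delta$, this contains
\cite[Theorem 5.2]{TGBG26}. Indeed, the hypothesis there implies
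$4\tau(\delta')\le n^{-1-2s/d}$, that is, $N\ge32n^{2+4s/d}\log(2/\delta')$. The
proof observes that $\Sd$ is a weighted stratified sample. The same observation for
blocks with uniform weights is used in \cite[Section 4]{GTG26}.

\section{Discussion}

Variance transfer requires only that the weighted dataset nearly preserve the norms
of the functions $fg-h$ with $g,h\in H$. These form a space of dimension at most
$2n$. Independence of the data is used only to check this property, so
Lemma~\ref{lm:compare} applies equally to dependent or deterministic datasets that
have it. We chose McDiarmid's inequality for its simplicity, and do not claim that
the error in Theorem~\ref{thm:I} is optimal. The samplers themselves are those of
\cite{TGBG26}, to which we refer for experiments and for the further applications
to quadrature and uniform coreset guarantees.

\appendix

\section{Technical appendix on variance transfer}\label{app:pipeline}

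All the claims of Section~\ref{sec:pipeline} are homogeneous in $f$. We therefore
assume $|f|\le1$ and prove them with $\|f\|_\infty$ replaced by $1$. For a measure
$\sigma$ under which the functions of $H$ are square integrable, let $\Scal_\sigma$
be the projection DPP onto the image of $H$ in $L^2(\sigma)$, and put
$V(\sigma)=\var[\Lambda_{\Scal_\sigma}(f)]$. Thus $\Sc=\Scal_\mu$. Define
\[
 \mu_N=\frac1N\sum_{i=1}^N\frac{\delta_{X_i}}{\rho(X_i)},\qquad
 \hat\mu_N=\frac1N\sum_{i=1}^N\frac{\delta_{X_i}}{\hat\rho(X_i)}.
\]

\subsection{Three lemmas}

The first lemma collects two known facts (cf.\ \cite{KuTa12} and
\cite[Lemmas A.1 and B.1]{TGBG26}), with their proofs.

\begin{lemma}[One space, three measures]\label{lm:basic}
\leavevmode
\begin{itemize}
\item[(i)] Given the data, $\Sd$ and $\Sh$ have the laws of $\Scal_{\mu_N}$ and
$\Scal_{\hat\mu_N}$.
\item[(ii)] If $e_1,\dots,e_m\in H$ form an orthogonal basis of the image of $H$ in
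$L^2(\sigma)$, then
\begin{equation}\label{eq:ls}
 V(\sigma)=\sum_{k=1}^m\ \min_{h\in H}\frac{\|fe_k-h\|_\sigma^2}{\|e_k\|_\sigma^2}
 \ \le\ n.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(i) Write $\mu_N=\sum_iw_i\delta_{X_i}$, so that $\bfL=\bfB\bfB^*$ with
$\bfB=[\sqrt{w_i}\,\psi_k(X_i)]$. Take an orthonormal basis $e_1,\dots,e_m$ of the
image of $H$ in $L^2(\mu_N)$, and put $\bfU=[\sqrt{w_i}\,e_k(X_i)]$. Then
$\bfB=\bfU\bfA$ for an $m\times n$ matrix $\bfA$ of rank $m$. For $|T|=m$, the rows
of $\bfU$ indexed by $T$ form a square matrix, so
\[
 \det\bfL_T=\det(\bfA\bfA^*)\,\det(\bfU\bfU^*)_T
 =\det(\bfA\bfA^*)\,\P(\Scal_{\mu_N}=T\mid\Xcal).
\]
The first factor is positive and independent of $T$. The same applies to
$\hat\mu_N$.

(ii) We may normalize the $e_k$. Expanding the kernel in \eqref{eq:var1} gives
\[
 V(\sigma)=\sum_k\Big(\|fe_k\|_\sigma^2-\sum_l|\langle fe_k,e_l\rangle_\sigma|^2\Big),
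\]
which is the stated sum by Pythagoras' theorem. Taking $h=0$ bounds each term
by~$1$.
\end{proof}

\begin{lemma}[Comparison]\label{lm:compare}
Let $\sigma,\sigma'$ be two such measures and let $\eta,\lambda\ge0$. Suppose that,
for all $g,h\in H$,
\begin{equation}\label{eq:close}
 \big|\,\|fg-h\|_{\sigma'}^2-\|fg-h\|_\sigma^2\,\big|
 \le\eta\big(\|fg-h\|_\sigma^2+\lambda\|g\|_\sigma^2\big).
\end{equation}
Then
\[
 |V(\sigma')-V(\sigma)|\le\eta\big(V(\sigma)+V(\sigma')+\lambda n\big).
\]
If $\eta<1$, then moreover $|\Scal_{\sigma'}|=|\Scal_\sigma|$.
\end{lemma}

\begin{proof}
The inequality is trivial for $\eta\ge1$, so let $\eta<1$. Taking $g=0$ gives
$\big|\|h\|_{\sigma'}^2-\|h\|_\sigma^2\big|\le\eta\|h\|_\sigma^2$ on $H$. The two
seminorms therefore have the same null space in $H$, and the two DPPs have the same
size $m\le n$. By the spectral theorem, $H$ modulo this null space has a basis
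$e_1,\dots,e_m$ that is orthonormal for $\sigma$ and orthogonal for $\sigma'$. The
numbers $t_k=\|e_k\|_{\sigma'}^2$ satisfy $|t_k-1|\le\eta$.

Let $a_k$ and $b_k$ be the $k$th terms of \eqref{eq:ls} for $\sigma$ and $\sigma'$
in this basis. With $g=e_k$, hypothesis \eqref{eq:close} reads
\[
 (1-\eta)\|fe_k-h\|_\sigma^2-\eta\lambda
 \le\|fe_k-h\|_{\sigma'}^2
 \le(1+\eta)\|fe_k-h\|_\sigma^2+\eta\lambda.
\]
Minimizing each of the three expressions over $h\in H$ gives
$|t_kb_k-a_k|\le\eta(a_k+\lambda)$. Since $|b_k-t_kb_k|\le\eta b_k$, we get
$|b_k-a_k|\le\eta(a_k+b_k+\lambda)$. Now sum over $k$.
\end{proof}

The last lemma is the only probabilistic step. It bounds the error of an empirical
covariance by a second moment and bounded differences, a standard technique (see
e.g.\ \cite{STC04}).

\begin{lemma}[Sampling]\label{lm:sample}
Under \eqref{eq:A1}, with probability at least $1-\delta$, condition
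\eqref{eq:close} holds with $\sigma=\mu$, $\sigma'=\mu_N$, $\lambda=1$ and
$\eta=5K_{\max}\tau(\delta)$.
\end{lemma}

\begin{proof}
The Hermitian form $\|fg-h\|_\mu^2+\|g\|_\mu^2$ is positive definite on $H\times H$.
Choose linear coordinates $v\in\C^{2n}$ for the pair $(g,h)$ in which it equals
$|v|^2$. By Cauchy--Schwarz and $\|h\|_\mu\le\|g\|_\mu+\|fg-h\|_\mu$,
\begin{align*}
 |(fg-h)(x)|&\le\sqrt{K(x,x)}\,\big(\|g\|_\mu+\|h\|_\mu\big)\\
 &\le\sqrt{K(x,x)}\,\big(2\|g\|_\mu+\|fg-h\|_\mu\big)\le\sqrt{5K(x,x)}\,|v|.
\end{align*}
Hence $(fg-h)(X_i)/\sqrt{\rho(X_i)}=z_i^*v$ for i.i.d.\ vectors $z_i\in\C^{2n}$
with $|z_i|^2\le R:=5K_{\max}$ almost surely. Since
$\E|z_i^*v|^2=\|fg-h\|_\mu^2$,
\[
 \|fg-h\|_{\mu_N}^2-\|fg-h\|_\mu^2=v^*\bfM v,\qquad
 \bfM=\frac1N\sum_{i=1}^N\big(z_iz_i^*-\E z_iz_i^*\big).
\]
It remains to show that $\|\bfM\|_\op=\sup_{|v|=1}|v^*\bfM v|$ is at most
$R\tau(\delta)$ with probability at least $1-\delta$.

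Passing to the Frobenius norm and using independence,
\[
 (\E\|\bfM\|_\op)^2\le\E\|\bfM\|_{\mathrm F}^2\le\E|z_1|^4/N\le R^2/N.
\]
For a unit vector $v$ we have $|z_i^*v|^2\in[0,R]$, so changing one $z_i$ changes
$\|\bfM\|_\op$ by at most $R/N$. By \eqref{eq:mcd}, with probability at least
$1-\delta$,
\[
 \|\bfM\|_\op\le R(1+u)/\sqrt N,\qquad u=\sqrt{\log(1/\delta)/2}.
\]
Finally, $(1+u)^2\le\frac43+4u^2\le2\log(2/\delta)$, because
$3(u-\frac13)^2\ge0$ and $\frac43<2\log2$.
\end{proof}

\subsection{Proofs of the results of Section~\ref{sec:pipeline}}

By Lemma~\ref{lm:basic}, the numbers $\Vc=V(\mu)$, $\Vd=V(\mu_N)$ and
$\Vh=V(\hat\mu_N)$ all lie in $[0,n]$.

\begin{proof}[Proof of Theorem~\ref{thm:I}]
On the event of Lemma~\ref{lm:sample}, Lemma~\ref{lm:compare} gives
\[
 |\Vd-\Vc|\le5K_{\max}\tau(\delta)\,(\Vc+\Vd+n)\le15nK_{\max}\tau(\delta),
\]
as well as the claim about $|\Sd|$.
\end{proof}

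\begin{proof}[Proof of Theorem~\ref{thm:II}]
The density of $\hat\mu_N$ with respect to $\mu_N$ is
$\rho/\hat\rho\in[1-\varepsilon,1+\varepsilon]$. So Lemma~\ref{lm:compare} applies
with $\sigma=\mu_N$, $\sigma'=\hat\mu_N$, $\eta=\varepsilon$ and $\lambda=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:original}]
Put $\Delta=4K_{\max}^2\mathscr E\ge16nK_{\max}\tau(\delta')$. By
Theorem~\ref{thm:I}, $|\Vd-\Vc|\le\Delta$ with probability at least $1-\delta'$.
Then $\Vd\le\Vc+\Delta$ and $\Vd\ge\frac12\Vd\ge\frac12(\Vc-\Delta)$, which implies
(i).

For (ii), discard also the event in \eqref{eq:A2}. Since
$\varepsilon\le\frac13+\frac34\varepsilon^2$, Theorem~\ref{thm:II} gives
$|\Vh-\Vd|\le\frac13(\Vh+\Vd)+\frac32\varepsilon^2n$. Solving for $\Vh$ and using
$|\Vd-\Vc|\le\Delta$, we find
\[
 \tfrac12(\Vc-\Delta)-\tfrac98\varepsilon^2n\ \le\ \Vh\ \le\
 2(\Vc+\Delta)+\tfrac94\varepsilon^2n.
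\]
Term by term, these bounds are at least as strong as those in (ii).
\end{proof}

\section{Technical appendix on wavelet DPPs}\label{app:wavelet}

\begin{proof}[Proof of Theorem~\ref{thm:wavelet}]
All constants below depend only on $\phi$ and $d$. Let $\ell$ be the length of the
smallest interval with integer endpoints that contains the support of $\phi$, and
put $r=\sqrt d\,\ell\,2^{-j}$. Counting translates gives
$n^{1/d}=2^j-\ell+1\in[2^j/\ell,\,2^j]$, so $r\asymp n^{-1/d}$.

Each $\Phi_\bfk$ is bounded by $Cr^{-d/2}$ and has support of diameter at most $r$.
At most $(\ell+1)^d$ of them are nonzero at any point. Hence $|K(x,y)|\le Cr^{-d}$,
and $K(x,y)=0$ unless $x,y\in[0,1]^d$ and $|x-y|\le r$. By \eqref{eq:var2},
\[
 \var[\Lambda_{\Sc}(f)]\le Cr^{-2d}J,\qquad
 J=\iint_{x,y\in\Omega,\ |x-y|\le r}|f(x)-f(y)|^2\dd x\dd y.
\]
In each case, $J\le2^dr^{d+2s}|f|_s^2$:
\begin{itemize}
\item For $C^{0,s}$, the integrand is at most $r^{2s}|f|_s^2$, and the domain has
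volume at most $(2r)^d$.
\item For $H^s$ with $s<1$, multiply the integrand by $(r/|x-y|)^{d+2s}\ge1$.
\item For $H^1$, we may take $f$ smooth on $\Omega$, by density. If
$x,x+z\in\Omega$, the segment between them lies in $\Omega$, and
$|f(x+z)-f(x)|^2\le|z|^2\int_0^1|\nabla f(x+tz)|^2\dd t$. Integrating over these
$x$ gives at most $|z|^2|f|_{H^1}^2$. Then integrate over $|z|\le r$.
\end{itemize}
The variance is therefore at most $Cr^{2s-d}|f|_s^2\le C'n^{1-2s/d}|f|_s^2$.
\end{proof}

\section{Technical appendix on coresets}\label{app:coreset}

\begin{proof}[Proof of Theorem~\ref{thm:coreset}]
Here $H$ is spanned by the indicators of the dyadic cubes $Q_1,\dots,Q_n$ of side
$n^{-1/d}$, and $m$ is the number of cubes that contain data. Let $T\subset\Xcal$
have size $m$. If two points of $T$ share a cube, then $\bfL_T$ has two
proportional rows. Otherwise $\bfL_T$ is diagonal, with determinant
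$\prod_{x\in T}n/(N\rho(x))$. So $\Sd$ consists of one point $Y_k$ from each
occupied cube, chosen independently, with
\[
 \P(Y_k=x\mid\Xcal)=\frac1{N\rho(x)\,\mu_N(Q_k)},\qquad x\in\Xcal\cap Q_k.
\]
Thus $L_{\Sd}(f)/N=\sum_k\mu_N(Q_k)\,(f\rho)(Y_k)$ is a sum of conditionally
independent terms, and its conditional mean is $L(f)/N$. The oscillation of $f\rho$
on $Q_k\cap\Omega$ is at most
$\sqrt d\,(\|\rho\|_\infty+\|\nabla\rho\|_\infty)\,n^{-s/d}$, so
\[
 \var\big[L_{\Sd}(f)/N\mid\Xcal\big]
 \le d\,(\|\rho\|_\infty+\|\nabla\rho\|_\infty)^2\,n^{-2s/d}\sum_{k=1}^n\mu_N(Q_k)^2.
\]
Apply Lemma~\ref{lm:sample} to the zero test function, with
$K_{\max}=n/\rho_{\min}$, and take $g=0$ and $h=\mathbf 1_{Q_k}$. Since
$\tau(\delta)\le1/n$, with probability at least $1-\delta$ we have
$\mu_N(Q_k)\le(1+5/\rho_{\min})/n$ for all $k$. This event depends on neither $f$
nor $s$, and on it the last sum is at most $(1+5/\rho_{\min})^2/n$.
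\end{proof}

\end{document}
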